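# Theoretical Limits of Variance-Driven Mutation With an Infinite Population Size in Continuous Space: Convergence, Bursts, and Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $g$ be a bounded positive fitness function on $\mathbb R^m$ with Lipschitz number $L$. Qi and Palmieri showed that the mean fitness of an infinite population under proportional selection cannot decrease if the average mutation radius is at most $\mathrm{Var}[g]/(L\,E[g])$. This paper studies by what factor, or "gain," that radius can be enlarged before global convergence is lost in the worst case. For a positive initial density, and noise of a fixed shape with a positive spherically symmetric density, gain 1 forces the mean fitness to converge to $\sup g$. Every gain above 1 fails for some Gaussian mixture. For Gaussian noise the critical gain lies between 1 and 4000 in every dimension. Equilibria appear much later: with Gaussian noise and $\sup g/\inf g$ bounded by a large enough constant, the least gain that admits an equilibrium with nonzero mutation has exact order $\sqrt{m/\log m}$. The reason is that, for a bounded fitness ratio and a constant standard deviation $\sigma$, the mean fitness lost to one mutation step after $O(m)$ generations is $O(L\sigma\sqrt{\log m})$, in place of the earlier bound $L\sigma\sqrt m$. An example shows that the logarithm is necessary.**

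## I. Introduction

An evolutionary search needs mutation to explore, but it can settle on an optimum only if mutation eventually becomes small. One way to meet both needs is to let the population set its own noise level. Qi and Palmieri [1] derived such a rule for proportional selection in $\mathbb R^m$. If $g_k$ is the fitness of a random member of generation $k$, and the average mutation radius satisfies

$$\bar r(k)\le \frac{\mathrm{Var}[g_k]}{L\,E[g_k]},\tag{1}$$

then $E[g_k]$ is nondecreasing [1, eq. (23)]. For Gaussian noise, this makes the standard deviation per coordinate proportional to $1/\sqrt m$.

Their stated aim was the largest mutation that still gives convergence, and two questions remained. 1) They regarded (1) as insufficient for global convergence, and reported that they had not found a sufficient condition. 2) The derivation of (1) charges every mutation the largest loss that the Lipschitz condition allows. Since a random step in high dimension is almost orthogonal to any fixed gradient, one might expect a much larger radius to be harmless. We answer the first question for noise of a fixed shape, and the second up to a constant factor for Gaussian noise. Related work falls into three groups.

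*1) Studies of the infinite population model:* The selection–mutation recursion goes back to Ermakov and Zhigljavsky, who proved convergence for suitable prescribed sequences of shrinking mutations [2], [3]. Song and Li [4] found a gap in the derivation of the recursion in [1]. For independent initial members and prescribed noise, it is justified by the theory of Feynman–Kac particle systems [5]. More recently, Borghi and Pareschi [6] proved convergence to a neighborhood of the optimum for a kinetic model with Boltzmann selection, and Neto *et al.* [7] studied equilibria as a constant mutation strength tends to zero. These convergence results do not cover feedback from the fitness variance. Our Theorem 1 shares with [6] the familiar device of bounding from below the mass near a good point. The companion paper [8] and the comment [9] are known to us only through the citations in [1] and [4].

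*2) Studies in population genetics:* At equilibrium, the gain from selection, which is proportional to the fitness variance, equals the loss from mutation. Hermisson *et al.* [10] analyze this balance in sequence models through the distribution of ancestors. We also follow ancestors, but compare their distributions over many time scales. We know of no earlier sharp estimate of the dependence on dimension for general Lipschitz fitness functions.

*3) Studies in analysis and geometry:* Our upper bound combines Talagrand's transport inequality [11] with a regularization estimate for gradient flows [12]. The logarithm was suggested by the failure of maximal regularity in the supremum norm for linear evolution equations [13]. One example uses the near uniformity of a wide Gaussian modulo a lattice [14]. The lattice is obtained by averaging [15], much as in [16].

*4) Outline of this paper:* Section II introduces a gain into (1). Section III proves global convergence at gain 1, and shows that no larger gain works for all noise shapes. Section IV shows that Gaussian noise fails at a gain independent of the dimension. Section V bounds the loss from mutation and locates the first equilibria. The proofs are given in the appendices.

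## II. Formulation of the Self-Tuning Algorithm

The fitness function $g:\mathbb R^m\to\mathbb R$ is assumed to satisfy:

a) $0<g(\mathbf x)\le g^*\triangleq\sup g<\infty$ for all $\mathbf x$;

b) $|g(\mathbf x)-g(\mathbf y)|\le L\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y$, where $0<L<\infty$.

A *noise shape* is a random vector $\mathbf z$ with $E\|\mathbf z\|=1$ and an everywhere positive, spherically symmetric density. After scaling, this includes the generalized Gaussians and the Gaussian/Gaussian mixtures of [1]. Given a shape and a *gain* $c>0$, the algorithm is as follows.

**S1:** Start at $k=0$ with a probability density $f_0$.

**S2:** (Selection) Form $f_k'=f_k\,g/E[g_k]$. Here $g_k$ and $g_k'$ denote the fitness of a point drawn from $f_k$ and from $f_k'$, respectively.

**S3:** (Tuning) Set

$$\bar r(k)=\frac{c\,V_k}{L},\qquad V_k\triangleq\frac{\mathrm{Var}[g_k]}{E[g_k]}=E[g_k']-E[g_k].\tag{2}$$

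**S4:** (Mutation) Let $f_{k+1}$ be the convolution of $f_k'$ with the law of $\mathbf w_k=\bar r(k)\mathbf z$. Increase $k$ by one and return to **S2**.

A gain is *safe* for a shape if $E[g_k]\to g^*$ for every pair $(g,L)$ satisfying a) and b) and every positive $f_0$. Only $c/L$ enters (2), and $L$ may always be increased. Hence any gain above an unsafe gain is unsafe.

An *equilibrium* is a density that **S2**–**S4** reproduce with $\bar r>0$. It is positive and has mean fitness below $g^*$, so its gain is unsafe.

We write $P_t$ for convolution with $\mathcal N(\mathbf 0,t\mathbf I)$. For Gaussian noise $\mathbf w_k\sim\mathcal N(\mathbf 0,\sigma^2(k)\mathbf I)$ we have $\bar r(k)=\kappa_m\sigma(k)$, where $\kappa_m$ is the mean norm of a standard Gaussian vector and

$$\sqrt{m/2}\le\kappa_m\le\sqrt m.\tag{3}$$

The supremum of the safe gains for Gaussian noise is denoted by $c^*(m)$.

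## III. Global Convergence at Unit Gain

We first show that, for noise of a fixed shape, (1) excludes premature convergence.

*Theorem 1 (Global Convergence): Let $g$ satisfy a) and b). Let the noise have a fixed shape, with radii satisfying (1) for all $k$. If $f_0$ is positive, or if $\bar r(0)>0$, then $E[g_k]$ is nondecreasing and tends to $g^*$.*

The proof is in Appendix A. The slack in the Lipschitz estimate forces the radii to zero, after which any region of above-average fitness gains mass geometrically.

The constant in (1) cannot be raised, even within the noise families considered in [1].

*Theorem 2 (Sharpness Over Noise Shapes): Let $m\ge1$, $g(\mathbf x)=e^{-\|\mathbf x\|}$ and $L=1$. For every $c>1$ there is a shape, a mixture of two centered isotropic Gaussians, for which the algorithm has an equilibrium at a gain less than $c$. Thus $c$ is unsafe for this shape.*

The proof is in Appendix B. The mixture leaves most members almost at the peak, and the others lose nearly the full Lipschitz amount. Gaussian noise moves all members by comparable distances and requires a different argument.

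## IV. Gaussian Mutation Fails at a Constant Gain

### A. The Gaussian Fitness Function

Consider first the solvable case of [1, Sec. VI], with $g(\mathbf x)=\exp(-\|\mathbf x\|^2/2m)$ and $L=(em)^{-1/2}$. The density $\mathcal N(\mathbf 0,\mathbf I)$ is reproduced when $\sigma^2=1/(m+1)$. Then $\bar r\le1$ and

$$V=\Big(1+\frac1m\Big)^{-m/2}\Big[\Big(1-\frac1{(m+1)^2}\Big)^{-m/2}-1\Big]\ge\frac1{8\sqrt e\,m}.$$

The gain $L\bar r/V$ of this equilibrium has order $\sqrt m$, and

$$c^*(m)\le 8\sqrt m.\tag{4}$$

If this were the worst case, the factor $1/\sqrt m$ could be dropped from the rule for $\sigma(k)$.

### B. Periodic Bursts of Mutation

*Theorem 3 (Failure at a Constant Gain): For every $m\ge100$ there are $g$ and $L$ satisfying a) and b), with a unique global maximizer, $g\ge1$ and $e^{16}<g^*<e^{17}$, for which the following holds. Let $f_0=\mathcal N(\mu,s^2\mathbf I)$, with any $\mu$ and any $s\ge1/2$. Use Gaussian noise and any gains in $[4000,10^5]$, which may vary with $k$. Then*

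$$E[g_k]<2\quad\text{for all }k.$$

*Moreover, $\sigma(k)\ge1/2$ when $k+1$ is a multiple of $\lfloor m/16\rfloor$, and $\sigma(k)\le1/100$ otherwise.*

The proof is in Appendix C. The landscape is a plain with a small high plateau around each point of a lattice. While the plateaus are nearly empty, the variance is small and their inhabitants multiply undisturbed. The variance then rises so abruptly that one mutation step spreads the population almost uniformly modulo the lattice, and the process starts again.

Combining Theorem 1, Theorem 3 and, for $m<100$, (4), we obtain

$$1\le c^*(m)\le4000\qquad\text{for every }m\ge1.\tag{5}$$

Among rules of the form (2), the Gaussian rule of [1] is therefore optimal up to an absolute constant.

## V. Loss From Mutation and the Onset of Equilibria

### A. A Logarithmic Upper Bound

Condition (1) comes from the estimate $E[g_k']-E[g_{k+1}]\le L\sigma\kappa_m$. This is nearly attained by a population placed at the tip of a wide cone. The next theorem shows that selection of bounded strength cannot maintain such a population against constant Gaussian noise.

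*Theorem 4 (Loss From Mutation): Let $g$ satisfy a) and b), let $f_0$ be any density, and let the noise be $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with a constant $\sigma>0$. Suppose that $g^*\le e^KE[g_i]$ for all $i$, where $K>0$. Put $\ell=\lceil\log_2(1+m/K)\rceil$. Then*

$$E[g_k']-E[g_{k+1}]\le7L\sigma\sqrt{K\ell}\qquad\text{for all }k\ge2^\ell.\tag{6}$$

The proof is in Appendix D. The hypothesis on $K$ holds whenever $\sup g/\inf g\le e^K$. Under this bound on the fitness ratio, the theorem has three consequences:

a) With constant noise and $k\ge2(1+m/K)$, the mean fitness does not decrease at step $k$ if

$$\sigma\le\frac{\mathrm{Var}[g_k]}{7L\sqrt{K\ell}\;E[g_k]}.$$

For fixed $K$, this replaces $\sqrt m$ in [1, eq. (28)] by $O(\sqrt{\log m})$.

b) At an equilibrium, $\sigma$ is constant and the left side of (6) equals $V_k$. By (2) and (3), the gain satisfies

$$c\ge\frac1{10}\sqrt{\frac m{K\ell}}.\tag{7}$$

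c) For large $m$, no equilibrium exists at the gains of Theorem 3. An analysis confined to equilibria would miss that failure.

### B. A Matching Example

*Theorem 5 (The Logarithm Is Necessary): There is an absolute constant $a>0$ with the following property. For every sufficiently large $m$, there are $g$ and $L$ satisfying a) and b), with a unique global maximizer and $\sup g/\inf g\le e^{62}$, and a density reproduced by selection and Gaussian mutation with $\sigma=1$, for which*

$$V\ge aL\sqrt{\log m}.\tag{8}$$

The proof is in Appendix E. Selection compresses about $\log m$ blocks of coordinates in turn, from the largest to the smallest. Large blocks stay compressed longer, so in the end all the blocks expand at once. A small-scale ripple in the fitness converts their joint expansion into variance.

The density in Theorem 5 is an equilibrium at gain $L\kappa_m/V$. Together with (7), this gives the threshold.

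*Corollary 1: Fix $K\ge62$. Consider Gaussian noise and fitness functions satisfying a), b) and $\sup g/\inf g\le e^K$. As $m\to\infty$, the infimum of the gains at which some such function has an equilibrium is $\Theta(\sqrt{m/\log m})$.*

## VI. Conclusion and Discussion

The following results have been obtained for the infinite population model:

- **Convergence:** For a fixed noise shape and a positive initial density, the monotonicity condition of [1] also ensures global convergence. Its constant is the largest that works for all shapes.
- **Dependence on dimension:** For Gaussian noise, the radius can be enlarged by at most a constant factor in the worst case.
- **Equilibria:** For Gaussian noise and a large enough fixed bound on the fitness ratio, equilibria first appear at gains of order $\sqrt{m/\log m}$.

Two limitations should be noted.

- **Constants:** We have not determined $c^*(m)$ exactly. The constant in Theorem 5 is extremely small, so Corollary 1 is only an asymptotic statement.
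- **Finite populations:** The example in Theorem 3 relies on subpopulations whose mass is exponentially small in $m$. No claim is made about finite populations or typical fitness functions.

## Appendices

### Appendix A. Proof of Theorem 1

A mutation $\mathbf w$ lowers the fitness by at most $\min\{L\|\mathbf w\|,g^*\}$. Since $V_k\ge L\bar r(k)$,

$$E[g_{k+1}]-E[g_k]\ge E\big[(L\bar r(k)\|\mathbf z\|-g^*)_+\big]\ge0.\tag{A1}$$

Thus $E[g_k]$ increases to a limit $\lambda\le g^*$. The middle term of (A1) is nondecreasing in $\bar r(k)$. It is positive when $\bar r(k)>0$, because $\mathbf z$ is unbounded. Hence $\bar r(k)\to0$.

Suppose that $\lambda<g^*$. After a translation, $g\ge\lambda'>\lambda$ on a cube $[-b,b]^m$. Let $\phi(\mathbf x)=\prod_i\cos(\pi x_i/2b)$ on the cube, and $\phi=0$ elsewhere. We claim that

$$E[\phi(\mathbf x+\mathbf w_k)]\ge\phi(\mathbf x)\,E[\phi(\mathbf w_k)].\tag{A2}$$

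Condition on the absolute values of the coordinates of $\mathbf w_k$. Their signs are then independent and uniform. If $\mathbf x$ or $\mathbf w_k$ lies outside the cube, the conditional inequality is trivial. Otherwise $|x_i\pm w_{k,i}|\le2b$, and on this range the truncated cosine is at least the cosine. The identity $\frac12[\cos(\alpha+\beta)+\cos(\alpha-\beta)]=\cos\alpha\cos\beta$ then gives (A2).

Let $I_k=\int\phi f_k\le1$. Either hypothesis makes $f_k$ positive for $k\ge1$, so $I_k>0$. By (A2),

$$I_{k+1}\ge\frac{\lambda'}{\lambda}\,E[\phi(\mathbf w_k)]\,I_k.$$

Since $E[\phi(\mathbf w_k)]\to1$, we get $I_k\to\infty$, a contradiction. **Q.E.D.**

### Appendix B. Proof of Theorem 2

Fix $s>0$. For $0<\epsilon<1$, let $\psi$ be the density of

$$(1-\epsilon)\,\mathcal N(\mathbf 0,\epsilon^4\mathbf I)+\epsilon\,\mathcal N(\mathbf 0,s^2\mathbf I).$$

The kernel $\sqrt{g(\mathbf x)}\,\psi(\mathbf x-\mathbf y)\sqrt{g(\mathbf y)}$ is positive, symmetric and square integrable. Its largest eigenvalue $\lambda$ therefore has a nonnegative eigenfunction $u\in L^2$. The function $q=\sqrt g\,u$ is integrable, and we normalize it to be a density. With $f=\psi*q$ we have $\lambda q=gf$. So $f$ has mean fitness $\lambda$, and it is reproduced by selection followed by the noise $\psi$.

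Let $\epsilon\to0$. The Rayleigh quotient of any fixed unit vector $u_0\in L^2$ tends to $\int gu_0^2$. Hence $\lambda\to1$. Since $\int gq\ge\lambda$, the measures $q$ converge weakly to the point mass at $\mathbf 0$. With $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$, it follows that

$$V=\int(g-\psi*g)\,q=\epsilon\big(1-E[e^{-s\|\mathbf Z\|}]\big)+o(\epsilon),\qquad \bar r=\epsilon s\kappa_m+o(\epsilon).$$

The density $f$ is an equilibrium for the shape of $\psi$ at gain $\bar r/V$. This gain tends to $s\kappa_m/(1-E[e^{-s\|\mathbf Z\|}])$, which in turn tends to 1 as $s\to0$. **Q.E.D.**

### Appendix C. Proof of Theorem 3

*1) The lattice.* Let $R$ be the radius of the ball of unit volume, so that $\sqrt{m/(2\pi e)}\le R\le\sqrt m/2$. For a lattice $\Lambda$ of determinant 1, the *periodization* of a density $f$ is $\sum_{\mathbf y\in\Lambda}f(\mathbf x+\mathbf y)$. Call $f$ *flat* if its periodization lies between $0.9$ and $1.1$.

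By Poisson summation over the dual lattice $\Lambda^*$, the periodization of $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is

$$\theta_\sigma(\mathbf x)=\sum_{\mathbf y\in\Lambda^*}e^{-2\pi^2\sigma^2\|\mathbf y\|^2}\cos(2\pi\mathbf x^T\mathbf y).$$

Hence $|\theta_\sigma(\mathbf x)-1|\le\theta_{1/2}(\mathbf 0)-1$ for $\sigma\ge1/2$.

Siegel's theorem [15] states that, for nonnegative integrable $F$, the mean of $\sum_{\mathbf y\in\Lambda\setminus\{\mathbf 0\}}F(\mathbf y)$ over lattices of determinant 1 is $\int F$. So the nonnegative quantity $\theta_{1/2}(\mathbf 0)-1$ has mean $(2/\pi)^{m/2}$. The number of nonzero lattice points of norm less than $0.9R$ has mean $0.9^m$.

By Markov's inequality, we can fix $\Lambda$ with minimum distance at least $0.9R$ and with $\theta_{1/2}(\mathbf 0)\le1.1$. The convolution of any probability measure with $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, $\sigma\ge1/2$, is then flat. In particular, $f_0$ is flat.

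*2) The fitness function.* Put

$$G=e^{16},\quad p=\lfloor m/16\rfloor,\quad T=p+1,\quad v=\frac{G^{-p}}{10},\quad\rho=Rv^{1/m},\quad\omega=\frac{\rho T}{2m}.$$

For $m\ge100$ we have $0.359\le v^{1/m}\le0.428$ and $1/32\le T/(2m)\le0.037$. Therefore

$$\rho+\omega<0.45R,\qquad\omega\ge\sqrt m/400.\tag{C1}$$

With $u(\mathbf x)=\mathrm{dist}(\mathbf x,\Lambda)$, define

$$g_-=\max\Big\{1,\;G\min\Big\{1,\,1-\frac{u-\rho}{\omega}\Big\}\Big\},\qquad g(\mathbf x)=g_-(\mathbf x)+\frac G{2T}\Big(1-\frac{\|\mathbf x\|}\rho\Big)_+.$$

Then $g$ has Lipschitz number $L=G/\omega$, and its only maximizer is $\mathbf 0$. It is bounded above by the periodic function $g_+=g_-+(G/2T)\mathbf 1\{u\le\rho\}$.

By (C1), the balls of radius $\rho+\omega$ around the lattice points are disjoint. Outside them, $g_+=1$. Let $a_t$ be the integral of $g_+^t$ over one such ball. Then

$$a_0=v(1+\omega/\rho)^m\le ve^{T/2}\le3v\,2^T.$$

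At radius $\rho+y$, with $0<y\le\omega$, we have $g_+\le Ge^{-y/\omega}$. Since $T/\omega=2m/\rho$,

$$a_T\le vG^T\Big(\sqrt e+\int_0^\infty\frac m\rho\,e^{my/\rho}e^{-2my/\rho}\,dy\Big)\le3vG^T.$$

Hölder's inequality and $vG^T=G/10$ give

$$a_{T-j}\le0.3\,G\,(2/G)^j,\qquad0\le j\le T.\tag{C2}$$

*3) The quiet generations.* Let $\mathbf X_0\sim f_0$ and $\mathbf X_{k+1}=\mathbf X_k+\mathbf w_k$, with independent Gaussian steps. Their variances are the deterministic numbers $\sigma^2(k)$ produced by the algorithm. By induction, for bounded $F$,

$$\int Ff_k=\frac1{Z_k}E\Big[F(\mathbf X_k)\prod_{i<k}g(\mathbf X_i)\Big],\qquad Z_k\triangleq E\Big[\prod_{i<k}g(\mathbf X_i)\Big]\ge1.\tag{C3}$$

For any indices $i_1,\dots,i_t$, not necessarily distinct,

$$E\Big[\prod_{l=1}^tg(\mathbf X_{i_l})\Big]\le1+1.1\,a_t.\tag{C4}$$

To see this, note that $\prod_lg_+(\mathbf X_{i_l})-1$ is nonnegative and periodic in $\mathbf X_0$. By flatness, its mean is at most $1.1$ times its mean for $\mathbf X_0$ uniform modulo $\Lambda$. In that case every $\mathbf X_i$ is uniform modulo $\Lambda$, and Hölder's inequality gives (C4).

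From (C2)–(C4), for $0\le k\le p-1$,

$$E[g_k]\le Z_{k+1}\le1.66,\qquad V_k\le E[g_k^2]-1\le1.1\,a_{k+2}.\tag{C5}$$

The gains are at most $10^5$, so

$$\bar r(p-1-j)\le33000\,(2/G)^j\,\omega,\qquad1\le j\le p-1.\tag{C6}$$

As $\omega<R\le\kappa_m$, these generations have $\sigma(k)\le1/100$.

*4) The burst.* Consider the product of $T$ factors

$$\Pi=g(\mathbf X_0)\cdots g(\mathbf X_{p-2})\,g(\mathbf X_{p-1})^2.$$

The event $u(\mathbf X_0)\le\rho$ has probability at least $0.9v$. On this event,

$$g(\mathbf X_i)\ge G\Big(1-\sum_{l<i}\|\mathbf w_l\|/\omega\Big)_+.$$

The step $\mathbf w_{p-1-j}$ enters $j+1$ factors of $\Pi$. Using $\prod(1-y_i)_+\ge1-\sum y_i$ for $y_i\ge0$, and then (C6), we obtain

$$E[\Pi]\ge0.9\,vG^T\Big(1-33000\sum_{j\ge1}(j+1)(2/G)^j\Big)\ge0.088\,G.$$

By (C3) and (C5),

$$V_{p-1}=\frac{E[\Pi]}{Z_p}-E[g_{p-1}]\ge\frac{0.088\,G}{1.66}-1.66\ge0.05\,G.$$

The gain is at least 4000, so $\bar r(p-1)\ge200\,\omega\ge\sqrt m/2$. Hence $\sigma(p-1)\ge1/2$, and $f_p$ is flat. Steps 3 and 4 used only the flatness of the starting density, so they apply again from generations $p,2p,\dots$ **Q.E.D.**

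### Appendix D. Proof of Theorem 4

Rescale space so that $\sigma=1$, and fix $k\ge2^\ell$. The only properties of $\ell$ used below are $\ell\ge1$ and $2^\ell\ge m/K$.

We may assume that $f_0$ has a finite second moment. Indeed, the normalized restrictions of $f_0$ to large balls yield generations $0,\dots,k+1$ that converge in $L^1$ to the true ones. We can apply the argument to these with $K+\epsilon$ and the same $\ell$, and pass to the limit.

*1) Known inequalities.* Let $d_W$ be the quadratic Wasserstein distance, $H$ the relative entropy, and $J(f)=\int\|\nabla f\|^2/f$ the Fisher information. We use three facts about probability measures with finite second moments.

(i) Talagrand's inequality [11] states that

$$d_W^2\big(\nu,\mathcal N(\mathbf x,s\mathbf I)\big)\le2s\,H\big(\nu\,|\,\mathcal N(\mathbf x,s\mathbf I)\big).$$

(ii) For $t>0$,

$$J(P_t\mu)\le J(\nu)+\frac{4\,d_W^2(\mu,\nu)}{t^2}.$$

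This is the regularization estimate $|\partial\phi|^2(\mu_\tau)\le|\partial\phi|^2(\nu)+d_W^2(\mu,\nu)/\tau^2$ for a convex gradient flow $\mu_\tau$ started at $\mu$ [12, Th. 4.0.4 and Sec. 11.2]. Here $\phi$ is the entropy $\int f\log f$, its squared slope is $J$, and its flow is $\mu_\tau=P_{2\tau}\mu$.

(iii) By convexity of $J$, the quantity $J(P_t\mu)$ is nonincreasing in $t$ and is at most $m/t$.

*2) The ancestors.* Start a random walk $\mathbf X_0,\dots,\mathbf X_k$ with standard Gaussian steps from $f_0'$, and reweight its law by $\prod_{i=1}^kg(\mathbf X_i)/E[g_i]$. The result is a probability measure. Let $\mu_t$ be the law of $\mathbf X_{k-t}$ under it, so that $\mu_0=f_k'$.

Integrate out the earlier positions. The law of $(\mathbf X_{k-t},\dots,\mathbf X_k)$ then has density

$$\prod_{i=k-t+1}^k\frac{g(\mathbf X_i)}{E[g_i]}\le e^{Kt}$$

with respect to the unweighted walk started from $f'_{k-t}$. Its relative entropy is therefore at most $Kt$.

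Let $1\le s\le t$. By data processing and the chain rule, the conditional law of $\mathbf X_{k-t+s}$ given $\mathbf X_{k-t}=\mathbf x$ has relative entropy at most $Kt$ with respect to $\mathcal N(\mathbf x,s\mathbf I)$, on average over $\mathbf x\sim\mu_t$. Applying (i) and averaging the couplings,

$$d_W^2(\mu_{t-s},P_s\mu_t)\le2Kst.\tag{D1}$$

*3) Doubling the time scale.* Put $j(t)=J(P_{t/2}\mu_t)$. For $2t\le k$, (D1) gives $d_W^2(\mu_t,P_t\mu_{2t})\le4Kt^2$. Apply (ii) at time $t/2$ with $\mu=\mu_t$ and $\nu=P_t\mu_{2t}$. This yields

$$j(t)\le j(2t)+64K.$$

By (iii), $j(2^\ell)\le2m/2^\ell\le2K$. Summing over $t=1,2,4,\dots,2^{\ell-1}$,

$$j(1)\le66K\ell.\tag{D2}$$

*4) The loss.* The left side of (6) is $\int(g-P_1g)\,d\mu_0$. The integrand has Lipschitz number $2L$. By (D1), replacing $\mu_0$ with $P_1\mu_1$ changes the integral by at most $2L\sqrt{2K}$.

The heat equation and an integration by parts give

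$$\int(g-P_1g)\,dP_1\mu_1=\frac12\int_1^2\!\!\int\nabla g^T\,\nabla(P_t\mu_1)\,d\mathbf x\,dt\le\frac L2\sqrt{66K\ell},$$

where the last step uses the Cauchy–Schwarz inequality, (iii) and (D2). Since $2\sqrt2+\sqrt{66}/2<7$, (6) follows. **Q.E.D.**

### Appendix E. Proof of Theorem 5

Throughout, $m$ is large, and $\mathbf X_0,\mathbf X_1,\dots$ is an unweighted random walk with standard Gaussian steps. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ and are uniform over the starting points considered.

*1) The fitness function.* Let $n$ be the largest integer with $102\cdot4^n\le m$. Put

$$T=4^n,\qquad W=n^3,\qquad M=n^4,\qquad\delta=e^{-60}.$$

Split $\mathbf x$ into blocks $\mathbf x_0,\dots,\mathbf x_n$ of dimensions $d_j=2^{n+j}$ for $j\ge1$ and $d_0=m-\sum_{j\ge1}d_j$. Then $100T\le d_0\le m<408T$. Define

$$\mathbf R(\mathbf x)=(\|\mathbf x_0\|,\dots,\|\mathbf x_n\|),\qquad\mathbf b(\mathbf y)=\Big(\frac{d_0}{2y_0},\dots,\frac{d_n}{2y_n}\Big).$$

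The map $\mathbf R$ has Lipschitz number 1, and $\mathbf b$ will be the drift of the radii under mutation.

Let $\Gamma\subset\mathbb R^{n+1}$ be the curve given, for $0\le\tau\le T$, by

$$\gamma_0(\tau)=\sqrt{d_0(2T-\tau)},\qquad\gamma_j(\tau)=\sqrt{d_j\max\{\tau,\,2d_j-\tau\}}\quad(j\ge1).$$

It will be traversed with $\tau$ decreasing. Direct computation gives, except at finitely many $\tau$,

$$\|\gamma'(\tau)+\mathbf b(\gamma(\tau))\|^2=\sum_{j\ge1:\,d_j<\tau}\frac{d_j}\tau\le2.\tag{E1}$$

At the two ends,

$$\|\mathbf b(\gamma(T))\|^2=\frac m{4T}<102,\qquad b_j(\gamma(0))=\frac1{2\sqrt2}\quad(j\ge1).\tag{E2}$$

Also $\gamma_j\ge\max\{2^n,d_j/21\}$ for all $j\ge0$. Hence, within distance $n^5$ of $\Gamma$,

$$b_j=O(1),\qquad\|\mathbf b(\mathbf y)-\mathbf b(\mathbf y')\|=O(2^{-n})\,\|\mathbf y-\mathbf y'\|.\tag{E3}$$

Let $U$ be the compact set $\{\mathbf x:\mathrm{dist}(\mathbf R(\mathbf x),\Gamma)\le2W\}$, and define

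$$h(\mathbf x)=\max\Big\{\delta,\;\min\Big\{1,\,2-\frac{\mathrm{dist}(\mathbf R(\mathbf x),\Gamma)}W\Big\}\Big\},\qquad\Phi(\mathbf x)=\frac{\sqrt2\,\pi}n\sum_{j=1}^n\|\mathbf x_j\|.$$

Since $W/\sqrt n\to\infty$, we can choose $\mathbf x^*$ with $\sin\Phi(\mathbf x^*)=1$ and $\mathbf R(\mathbf x^*)$ within $W/2$ of $\Gamma$. Set

$$g(\mathbf x)=h(\mathbf x)\big(2+\sin\Phi(\mathbf x)\big)+\frac1n\big(1-\|\mathbf x-\mathbf x^*\|\big)_+.$$

The only maximizer is $\mathbf x^*$. We have $\delta\le g\le3.1$ everywhere, $g\le3\delta$ outside $U$, and $g\ge1$ where $\mathrm{dist}(\mathbf R(\mathbf x),\Gamma)\le W$. Condition b) holds with $L=5/\sqrt n$, because $3/W+\sqrt2\pi/\sqrt n+1/n\le5/\sqrt n$.

*2) The cost of steering the radii.*

*Lemma 1: Let $\mathbf X_0=\mathbf x\in U$. Let $\mathbf y_0=\mathbf R(\mathbf x),\mathbf y_1,\dots,\mathbf y_M$ be points for which the vectors $\mathbf u_i=\mathbf y_{i+1}-\mathbf y_i-\mathbf b(\mathbf y_0)$ have norm at most 12. Then*

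$$\Pr\{\|\mathbf R(\mathbf X_i)-\mathbf y_i\|\le W\text{ for all }i\le M\}\ge\frac12\exp\Big(-\frac12\sum_{i<M}\|\mathbf u_i\|^2\Big).$$

*Proof:* Let $\mathbf e_j$ be the unit vector along $\mathbf x_j$, and let $\mathbf S_i=\mathbf X_i-\mathbf x$. Put $\xi_{ij}=\mathbf e_j^T\mathbf S_i$ and $\xi_i=(\xi_{i0},\dots,\xi_{in})$. Let $\zeta_{ij}$ be the squared norm of the part of block $j$ of $\mathbf S_i$ orthogonal to $\mathbf e_j$. Let $B$ be the set of paths with

$$\|\xi_i\|\le W/2,\qquad|\zeta_{ij}-id_j|\le d_j/n\qquad\text{for all }i\le M\text{ and all }j.$$

By Doob's inequality, the first requirement fails with probability at most $4(n+1)M/W^2=o(1)$. Since $E[(\zeta_{ij}-id_j)^2]\le2i^2d_j$ and $d_j\ge2^n$, Chebyshev's inequality and a union bound give $o(1)$ for the second. Thus $\Pr\{\mathbf S\in B\}=1-o(1)$.

Let $\mathbf v_i=\sum_{l<i}\mathbf u_l$ and $\mathbf H_i=\sum_jv_{ij}\mathbf e_j$. Take $\mathbf S\in B$, and put $\alpha=y_{0j}+v_{ij}+\xi_{ij}=y_{0j}\,(1+O(M2^{-n}))$. Block $j$ of $\mathbf x+\mathbf H_i+\mathbf S_i$ has norm

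$$\sqrt{\alpha^2+\zeta_{ij}}=\alpha+\frac{\zeta_{ij}}{2\alpha}+O(M^22^{-n})=y_{0j}+v_{ij}+i\,b_j(\mathbf y_0)+\xi_{ij}+O(1/n).\tag{E4}$$

The vector of these norms is $\mathbf y_i+\xi_i+O(n^{-1/2})$. So every path in $B+\mathbf H$ belongs to the event in the lemma.

The shift by $\mathbf H$ moves the vector of Gaussian steps by a vector of squared norm $Q=\sum\|\mathbf u_i\|^2$. Hence $\Pr\{\mathbf S\in B+\mathbf H\}=e^{-Q/2}E[e^{-A};\mathbf S\in B]$, where $A$ is linear in the steps. Since $B=-B$, we may replace $e^{-A}$ by $\cosh A\ge1$. This proves the lemma.

*3) Existence of the equilibrium.* Regard $g$ as a multiplication operator, and let $\lambda$ be the norm of the nonnegative self-adjoint operator $P_{1/2}\,g\,P_{1/2}$ on $L^2(\mathbb R^m)$. It is also the spectral radius of $P_1g$. We claim that

$$e^{-52}\le\lambda\le0.3.\tag{E5}$$

For the lower bound, let $D=\{\mathbf x:\|\mathbf R(\mathbf x)-\gamma(T)\|\le W\}$. For $\mathbf x\in D$, apply Lemma 1 with

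$$\mathbf y_i=\gamma(T)+(1-i/W)_+\,(\mathbf R(\mathbf x)-\gamma(T)).$$

By (E2) and (E3), $\|\mathbf u_i\|\le12$ and $\sum\|\mathbf u_i\|^2\le(102+o(1))M$. On the event in the lemma, $\mathbf X_i\in D$ and $g(\mathbf X_i)\ge1$ for $i\ge W$. Therefore

$$(P_1g)^M\mathbf 1_D\ge\tfrac12\,\delta^We^{-(51+o(1))M}\,\mathbf 1_D\ge e^{-52M}\,\mathbf 1_D.$$

Iteration gives $\lambda\ge e^{-52}$.

For the upper bound, note that $\|\mathbf x_0\|^2\le3d_0T$ on $U$. Hence $g\le3\delta+9.3\,d_0T/\|\mathbf x_0\|^2$ everywhere. Hardy's inequality in the block $\mathbf x_0$ states that

$$\int\frac{\varphi^2}{\|\mathbf x_0\|^2}\le\frac4{(d_0-2)^2}\int\|\nabla\varphi\|^2.$$

For $\varphi=P_{1/2}\psi$, the Fourier transform gives $\int\|\nabla\varphi\|^2\le(2/e)\int\psi^2$. Thus

$$\lambda\le3\delta+\frac{28\,d_0T}{(d_0-2)^2}\le0.3.$$

Now write $g=g_\infty+g_c$, where $g_\infty=\delta(2+\sin\Phi)$ and $g_c\ge0$ is supported in $U$. The operator $P_{1/2}\,g_c\,P_{1/2}$ is compact. By Weyl's theorem, the essential spectrum of $P_{1/2}\,g\,P_{1/2}$ lies in $[0,3\delta]$. As $\lambda>3\delta$, it is an eigenvalue. It has a nonnegative eigenfunction $\psi$, because the operator preserves positivity.

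The function $f=P_{1/2}\psi$ satisfies $\lambda f=P_1(gf)$. Hence

$$f=\sum_{i\ge0}\lambda^{-i-1}(P_1g_\infty)^i\,P_1(g_cf).$$

This series converges in both $L^2$ and $L^1$, since $g_cf$ is integrable and $3\delta<\lambda$. We can therefore normalize $f$ to be a density. It has mean fitness $\lambda$, selection turns it into $q=gf/\lambda$, and $P_1q=f$.

*4) Location of the population.* Since $\lambda q=g\,P_1q$,

$$\int q(\mathbf x)\,E\Big[\prod_{i=1}^Mg(\mathbf X_i)\,\Big|\,\mathbf X_0=\mathbf x\Big]d\mathbf x=\lambda^M.\tag{E6}$$

Let $U_1$ be the set of $\mathbf x$ with $\|\mathbf R(\mathbf x)-\gamma(\tau)\|\le2W$ for some $\tau\ge M$. For such $\mathbf x$ and $\tau$, apply Lemma 1 with

$$\mathbf y_i=\gamma(\tau-i)+(1-i/W)_+\,(\mathbf R(\mathbf x)-\gamma(\tau)).$$

By (E1) and (E3), $\|\mathbf u_i\|\le\sqrt2+o(1)$ for $i\ge W$, and $\|\mathbf u_i\|\le4$ for $i<W$. The conditional expectation in (E6) is thus at least

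$$\tfrac12\,\delta^We^{-(1+o(1))M}\ge3^{-M}.$$

By (E5) and (E6), $q(U_1)\le0.9^M$. The mass of $q$ outside $U$ is at most $3\delta/\lambda\le3e^{-8}$. Hence $U_0=U\setminus U_1$ satisfies $q(U_0)\ge1/2$.

For $\mathbf x\in U_0$, the point $\mathbf R(\mathbf x)$ is within $2W$ of some $\gamma(\tau)$ with $\tau<M$. By (E1)–(E3),

$$b_j(\mathbf R(\mathbf x))=\frac1{2\sqrt2}+o(1),\qquad j=1,\dots,n.\tag{E7}$$

*5) The fitness variance.* Let $\mathbf X_0=\mathbf x\in U_0$ and $i\in\{1,2,3\}$. Use (E4) without a shift, together with (E7) and $\sum_{j\ge1}\xi_{ij}\sim\mathcal N(0,in)$. In probability,

$$\Phi(\mathbf X_i)=\Phi(\mathbf x)+\frac{i\pi}2+o(1),\qquad\|\mathbf R(\mathbf X_i)-\mathbf R(\mathbf x)\|=o(W).$$

Consequently $g(\mathbf X_i)=h(\mathbf x)\,[2+\sin(\Phi(\mathbf x)+i\pi/2)]+o(1)$ in probability. The three sines equal $\cos\Phi$, $-\sin\Phi$ and $-\cos\Phi$. Two of them differ by $|\cos\Phi|+|\sin\Phi|\ge1$.

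Now let $\mathbf X_0\sim q$. Since $h\ge\delta$ and $q(U_0)\ge1/2$, we have $\sum_{i=1}^3|g(\mathbf X_i)-\lambda|\ge\delta/2$ with probability at least $1/3$.

Put $\Delta=\int|g-\lambda|f$. The density of $\mathbf X_i$ is $P_{i-1}f$, where $P_0$ is the identity. Also

$$\|P_1f-f\|_1=\|P_1(f-q)\|_1\le\|f-q\|_1=\Delta/\lambda,$$

so $\|P_{i-1}f-f\|_1\le(i-1)\Delta/\lambda$. As $|g-\lambda|\le4$,

$$\frac\delta6\le\sum_{i=1}^3E|g(\mathbf X_i)-\lambda|\le3\Delta+\frac{12\Delta}\lambda\le\frac{13\Delta}\lambda.$$

It follows that $V\ge\Delta^2/\lambda\ge e^{-52}\delta^2/78^2$, an absolute positive constant. Since $L=5/\sqrt n$ and $n>\log_4(m/408)$, this proves (8). **Q.E.D.**
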